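# Stable Tensor Decomposition near the Uniqueness Threshold: A Many-View Subspace Intersection Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times n\times q$ tensor whose third factor matrix has full column rank generically has a unique decomposition up to rank $(m-1)(n-1)$. Polynomial-time algorithms have been proved to reach about half of this rank, and only for exact data. This paper closes the gap up to an arbitrarily small constant fraction. For every fixed $\epsilon>0$ and large enough $m,n$, tensors of rank $(1-\epsilon)mn$ with smoothed factors can be decomposed in polynomial time, even under adversarial error of inverse-polynomial size. The method is generalized canonical correlation analysis, applied to $O(1/\epsilon)$ views built from a single subspace. It also covers symmetric and higher-order factors. As consequences, three-view mixtures with $(1-\epsilon)mn$ components and ICA models with $(1-\epsilon)n(n+1)/2$ sources are learnable with polynomial time and sample size.

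**Index Terms.** Tensor Decomposition, Subspace Intersection, Identifiability, Smoothed Analysis, Multiview Learning, Independent Component Analysis.

## 1 Introduction

The canonical polyadic decomposition writes a tensor as a shortest sum of rank-one terms $a_i\otimes b_i\otimes c_i$. These terms are often unique, which makes the decomposition a basic tool for learning latent variable models. For example, the third moment of a three-view mixture has one term per component [2], and the fourth cumulant in independent component analysis (ICA) has one term per source [3].

Bhaskara et al. [4] asked whether efficient algorithms can reach the threshold at which uniqueness holds. For Kruskal's condition [5], the progress in [6] was followed by a polynomial-time algorithm of Sivan [7], which also covers the Lovitz–Petrov condition [8]. For generic $n\times n\times n$ tensors, ranks $4n/3$ [9] and $(2-\epsilon)n$ [10] are attainable.

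We study the *tall* format, in which $a_i\in\mathbb R^m$, $b_i\in\mathbb R^n$ and the vectors $c_1,\dots,c_r$ are linearly independent. Here the conditions of [5], [8] stop at $r=m+n-2$, whereas generic uniqueness holds up to $r=(m-1)(n-1)$ [11]. Decomposing such a tensor amounts to finding the rank-one matrices in $\operatorname{span}\{a_ib_i^T\}$. The same task, with $a_i=b_i$, is the core of the FOOBI algorithm for overcomplete ICA [3].

Two questions about this task have remained open. First, how large a rank can be handled in polynomial time? Johnston, Lovitz and Vijayaraghavan [13], building on [12], proved that $r\le(m-1)(n-1)/4$ suffices. Dastidar, Tait and Wein [14] raised this to $(1-o(1))mn/2$, the best bound known to us, and showed that the algorithm fails beyond about $mn/\sqrt2$. Higher-degree methods reach the uniqueness threshold in small examples [15]. Telen and Vannieuwenhoven [16] obtain polynomial time at rank $(1-\epsilon)mn$, but conditionally on a conjecture about Hilbert functions.

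Second, can noise be tolerated at such ranks? This is essential when the tensor is estimated from samples. In the smoothed model of [17], stable versions of FOOBI are known for symmetric tensors whose rank is a small fixed fraction of the dimension of the flattening [18], [19]. For the algorithm of [13], a stability analysis exists for certifying that a subspace contains *no* rank-one matrix [20]. Its absence for the recovery problem is pointed out in [10].

In this work we answer both questions. Theorem 6.1 gives a stable polynomial-time algorithm at rank $(1-\epsilon)mn$ for every fixed $\epsilon>0$. Since uniqueness fails at rank $mn$, the leading constant is optimal.

Our starting point is the analysis of generalized canonical correlation analysis (GCCA) by Sørensen, Kanatsoulis and Sidiropoulos [1]. They interpret GCCA as subspace intersection. Their counting condition shows that two balanced views can fill only half of the ambient space outside the common part, whereas many views can fill nearly all of it. They also reduce generic identifiability to finding one good example. We apply this plan to views obtained by placing the same subspace in different slots of a tensor power.

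Lifted systems of this kind appear in [13], [15], [16], and related dimension counts for the certification problem appear in [21]. Our contribution is the analysis. The views are strongly dependent, so we obtain the good example by a pigeonhole argument. We then transfer it, with quantitative bounds, to every smoothed instance.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the operator norm of a matrix. The Frobenius norm, pseudoinverse and $r$-th singular value are written $\|A\|_F$, $A^+$ and $\sigma_r(A)$. The orthogonal projector onto $V$ is $P_V$, and $[r]=\{1,\dots,r\}$. The *support* of a monomial is the set of indices of its variables. A monomial is *mixed* if its support has at least two elements.

## 2 Tall tensor data model

We treat symmetric and nonsymmetric factors together. Fix positive integers $d_1,\dots,d_k$ with sum $d\ge2$. For $\omega=(u_1,\dots,u_k)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}=\mathbb R^p$, let
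$$\phi(\omega)=u_1^{\otimes d_1}\otimes\dots\otimes u_k^{\otimes d_k},\qquad K_s=\operatorname{span}\{\phi(\omega)^{\otimes s}:\omega\in\mathbb R^p\}.$$
The space $K_s$ consists of the tensors that are invariant under permuting indices belonging to the same $u_\nu$. It has an explicit orthonormal basis of normalized orbit sums, and
$$\dim K_s=\prod_{\nu=1}^k\binom{n_\nu+sd_\nu-1}{sd_\nu}.\tag{1}$$
Put $E=K_1$ and $D=\dim E$. The two main cases are $\phi(a,b)=a\otimes b$, where $D=mn$, and $\phi(a)=a\otimes a$, where $D=n(n+1)/2$.

We observe an approximation of the unfolded tensor
$$T=\sum_{i=1}^r x_ic_i^T=XC^T\in\mathbb R^{D\times q},\qquad x_i=\phi(\omega_i),\tag{2}$$
and wish to recover its terms. Uniqueness requires $r<D$. Indeed, any basis of $E$ made of vectors $\phi(\omega)$ yields a decomposition with at most $D$ terms.

We make two assumptions.

**(A1)** $\omega_i=\bar\omega_i+\rho g_i$, where the $\bar\omega_i$ are arbitrary with $\|\bar\omega_i\|\le1$, the $g_i$ are independent standard Gaussian vectors, and $0<\rho\le1$.

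**(A2)** $\kappa^{-1}\le\sigma_r(C)\le\|C\|\le\kappa$ for some $\kappa\ge1$. The matrix $C$ is otherwise arbitrary and may depend on the $\omega_i$.

Let $\delta\in(0,1/2]$ be a failure probability, and set $\tau=p/(\rho\delta)$. An integer $N\ge2$ will control the number of views. **Constants in $O(1)$ depend only on $d$ and $N$.** In particular, $r\le D\le\tau^{O(1)}$.

Two standard properties are proved in the Appendix. In both, $\delta'\in(0,1)$, and the random argument is either standard Gaussian or made of independent blocks distributed as in (A1).

**Property 1.** *Let $f$ be a polynomial of degree $O(1)$ in at most $\tau^{O(1)}$ variables, and let $\|f\|_c$ be the Euclidean norm of its coefficients. With probability at least $1-\delta'$,*
$$(\delta'/\tau)^{O(1)}\|f\|_c\le|f(\omega)|\le(\tau/\delta')^{O(1)}\|f\|_c .$$

**Property 2.** *The distance from $\phi(\omega)$ to a fixed proper subspace of $E$ is at least $(\delta'/\tau)^{O(1)}$, with probability at least $1-\delta'$. The same holds for $u_\nu$ and a fixed proper subspace of $\mathbb R^{n_\nu}$.*

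We will use $\tau^{O(1)}$ events concerning the $\omega_i$. Giving each a suitable failure probability $\delta'=\tau^{-O(1)}$ makes them hold simultaneously with probability at least $1-\delta$, and we work on this joint event.

To begin with, $\|\omega_i\|\le\tau^{O(1)}$. By Property 2, each $x_i$ is at distance at least $\tau^{-O(1)}$ from the span of the others. Hence there are $\lambda_1,\dots,\lambda_r\in E$ with
$$\langle\lambda_i,x_j\rangle=\mathbf 1_{i=j},\qquad\|\lambda_i\|\le\tau^{O(1)}.\tag{3}$$

## 3 A many-view subspace intersection approach for tensor decomposition

By (A2), the range of $T$ is $U=\operatorname{span}\{x_i\}$. For $M=N+1$, define the following views in $E^{\otimes M}$:
$$V_0=K_M,\qquad V_h=E^{\otimes(h-1)}\otimes U\otimes E^{\otimes(M-h)},\quad h\in[M].$$
All of them contain
$$Y=\operatorname{span}\{x_1^{\otimes M},\dots,x_r^{\otimes M}\}.$$
Their intersection is the kernel of
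$$H=\sum_{h=0}^M(I-P_{V_h}).\tag{4}$$
Computing the bottom eigenspace of $H$ is the MAXVAR form of GCCA. We need to show that $\ker H=Y$ and that the nonzero eigenvalues of $H$ are not too small.

Let $t=(t_1,\dots,t_r)$. A *certificate* for a form $f(t)$ of degree $s$ is a tensor $F\in E^{\otimes s}$ such that
$$F\perp K_s,\qquad\langle F,(Xt)^{\otimes s}\rangle=f(t)\quad\text{for all }t.\tag{5}$$
We call $f$ *certified* if it has a certificate of norm $\tau^{O(1)}$. Certificates can be combined linearly. Also, if $F$ is a certificate for $f$, then $F\otimes\lambda_i$ is one for $t_if$.

Suppose that all mixed monomials of degree $M$ are certified. Take $Z\in E^{\otimes M}$, and put
$$e=\langle Z,HZ\rangle^{1/2},\qquad Z_0=P_{V_0}Z,\qquad Z_1=P_U^{\otimes M}Z_0.$$
The projectors $P_{V_1},\dots,P_{V_M}$ commute and have product $P_U^{\otimes M}$, so $\|Z-P_U^{\otimes M}Z\|\le e$. Since also $\|Z-Z_0\|\le e$, we obtain $\|Z-Z_1\|\le2e$ and $\|Z_1-Z_0\|\le3e$.

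Expand $(Xt)^{\otimes M}=\sum_\alpha t^\alpha w_\alpha$. The $w_\alpha$ span the symmetric tensors in $U^{\otimes M}$, so we can write $Z_1=\sum_\alpha z_\alpha w_\alpha$. If $F$ is the certificate of a mixed monomial $t^\alpha$, then (5) gives
$$|z_\alpha|=|\langle F,Z_1\rangle|=|\langle F,Z_1-Z_0\rangle|\le\tau^{O(1)}e.$$
There are at most $r^M$ monomials, each $w_\alpha$ has norm at most $\tau^{O(1)}$, and the $w_\alpha$ of the non-mixed monomials lie in $Y$. Therefore $\operatorname{dist}(Z,Y)\le\tau^{O(1)}e$. This proves the following statement.

**Theorem 3.1.** *If every mixed monomial of degree $M$ is certified, then $\bigcap_{h=0}^MV_h=Y$, and every nonzero eigenvalue of $H$ is at least $\tau^{-O(1)}$.*

## 4 Identifiability condition for the common subspace

We now construct the certificates under the condition
$$\dim K_N<\binom{D-r+N}{N},\qquad r+p\le D,\qquad\min_\nu n_\nu\ge N.\tag{6}$$
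The first inequality handles square-free monomials. The other two are used to remove repeated variables.

### 4.1 Square-free monomials

We claim that every product of $N$ distinct variables is certified. After relabeling, consider $t_1\cdots t_N$, and condition on $\omega_{N+1},\dots,\omega_r$. Let $E'$ be the orthogonal complement of $\operatorname{span}\{x_{N+1},\dots,x_r\}$ in $E$, and put
$$D'=\dim E',\qquad\psi=P_{E'}\phi,\qquad K'=P_{E'}^{\otimes N}K_N.$$
Since $D'\ge D-r+N$, condition (6) gives
$$\dim K'<\binom{D'}N.\tag{7}$$

For an arbitrary tuple $\Omega=(\omega_1',\dots,\omega_N')$, expand $\big(\sum_jt_j\psi(\omega_j')\big)^{\otimes N}$ in monomials. Let $\bar w_\alpha(\Omega)$ be the component, orthogonal to $K'$, of the coefficient of $t^\alpha$. With $\mathbf 1=(1,\dots,1)$, define
$$\Delta(\Omega)=\operatorname{dist}\big(\bar w_{\mathbf 1},\ \operatorname{span}\{\bar w_\alpha:\alpha\ne\mathbf 1\}\big).$$
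By linear duality, $1/\Delta(\Omega)$ is the least norm of a tensor $F\in(E')^{\otimes N}$ satisfying
$$F\perp K',\qquad\Big\langle F,\Big(\sum_jt_j\psi(\omega_j')\Big)^{\otimes N}\Big\rangle=t_1\cdots t_N.\tag{8}$$
Such an $F$ is unchanged by $P_{E'}^{\otimes N}$. Thus, when $\Omega=(\omega_1,\dots,\omega_N)$, it is a certificate for $t_1\cdots t_N$. It remains to bound $\Delta$ from below at this tuple.

**Finding good tuples.** Draw auxiliary independent standard Gaussian vectors $\omega_1',\dots,\omega_{D'}'$, and put $y_j=\psi(\omega_j')$. Apply Property 2 to the span of $x_{N+1},\dots,x_r$ together with all but one of the $y_j$. It shows that, with probability at least $1/2$, the $y_j$ form a basis of $E'$ whose dual basis $y_j^*$ satisfies $\|y_j^*\|\le\tau^{O(1)}$.

On this event, consider tensors
$$F=\sum_{J\subseteq[D'],\ |J|=N}z_J\bigotimes_{j\in J}y_j^*.$$
By (7), some nonzero choice of the coefficients makes $F\perp K'$. Scale them so that a coefficient $z_{J_*}$ of largest absolute value equals $1$. Then $\|F\|\le\tau^{O(1)}$.

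Every $J\ne J_*$ contains an index outside $J_*$. Consequently,
$$\Big\langle F,\Big(\sum_{j\in J_*}t_jy_j\Big)^{\otimes N}\Big\rangle=\prod_{j\in J_*}t_j.$$
So (8) holds for the tuple indexed by $J_*$, and $\Delta\ge\tau^{-O(1)}$ at that tuple. All $N$-element subtuples have the same distribution. A union bound over them gives
$$\Pr_{\Omega\ \text{standard Gaussian}}\big[\Delta(\Omega)\ge\tau^{-O(1)}\big]\ge\pi:=\tfrac12D^{-N}.\tag{9}$$

**Passing to the smoothed tuple.** There are at most $4^N$ vectors $\bar w_\alpha$, and their entries are polynomials in $\Omega$ of degree at most $dN$. Choose a maximal subfamily of $\{\bar w_\alpha:\alpha\ne\mathbf 1\}$ whose Gram determinant $G_0$ is not the zero polynomial. For the empty family, set $G_0=1$. Let $G_1$ be the Gram determinant after adding $\bar w_{\mathbf 1}$.

Both determinants have degree $O(1)$. Wherever $G_0\ne0$, maximality implies that the subfamily spans all $\bar w_\alpha$ with $\alpha\ne\mathbf 1$, so
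$$\Delta^2=G_1/G_0.$$

Apply Property 1 to $G_0$ and $G_1$ under the standard Gaussian law, with $\delta'=\pi/3$. By (9), there is a tuple at which
$$\Delta\ge\tau^{-O(1)},\qquad G_0\ge\tau^{-O(1)}\|G_0\|_c,\qquad G_1\le\tau^{O(1)}\|G_1\|_c.$$
Hence $\|G_1\|_c\ge\tau^{-O(1)}\|G_0\|_c$. This inequality concerns only the coefficients, so we can now apply Property 1 under the law (A1). For any $\delta'\in(0,1)$, it gives
$$\Delta(\omega_1,\dots,\omega_N)\ge(\delta'/\tau)^{O(1)}$$
with probability at least $1-2\delta'$. The constants do not depend on the points on which we conditioned. A union bound over the at most $r^N$ square-free monomials proves the claim.

### 4.2 A family of quadratic certificates

Fix $S\subseteq[r]$ with $2\le|S|\le N-1$, and distinct $j,l\in S$. We construct a certificate for a quadratic form
$$Q_{S,j,l}(t)=t_jt_l+\sum_{a\notin S}\ \sum_{b\notin\{a,j\}}\beta_{ab}t_at_b,\qquad|\beta_{ab}|\le\tau^{O(1)}.\tag{10}$$

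Write $x_i=v_{i,1}\otimes\dots\otimes v_{i,d}$, listing the factors with repetition. Since $n_\nu\ge N$, Property 2 gives vectors $\xi_1,\dots,\xi_d$ of norm at most $\tau^{O(1)}$ such that
$$\langle\xi_h,v_{j,h}\rangle=1,\qquad\langle\xi_h,v_{i,h}\rangle=0\quad(i\in S\setminus\{j\}).$$

Call a tensor a *neighbor* of $x_j$ if it is obtained by replacing one factor of $x_j$ with an arbitrary vector. The projections of the neighbors onto $E$ span a space of dimension at most $p$. Together with the $x_i$ for $i\ne l$, they span a subspace of $E$ that is independent of $\omega_l$. It is proper because $r+p\le D$. Property 2 therefore gives $\Lambda\in E$, of norm at most $\tau^{O(1)}$, which is orthogonal to all neighbors of $x_j$ and satisfies $\langle\Lambda,x_i\rangle=\mathbf 1_{i=l}$.

Let $\Pi_hv=\langle\xi_h,v\rangle v_{j,h}$. For product tensors $y=\bigotimes_hy_h$ and $z=\bigotimes_hz_h$, define
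$$\beta(y,z)=\langle\Lambda,z\rangle\prod_{h=1}^d\langle\xi_h,y_h\rangle-\sum_{h=1}^d\langle\Lambda,R_h\rangle\,\langle\xi_h,z_h\rangle\prod_{h'\ne h}\langle\xi_{h'},y_{h'}\rangle,$$
where
$$R_h=\Pi_1z_1\otimes\dots\otimes\Pi_{h-1}z_{h-1}\otimes(y_h-\Pi_hy_h)\otimes z_{h+1}\otimes\dots\otimes z_d.$$
This expression is linear in each of the $2d$ factors. It thus defines a bilinear form on $E$ of norm at most $\tau^{O(1)}$. On product tensors it satisfies four identities.

1. $\beta(y,y)=0$. When $z=y$, the $R_h$ telescope to $y-\bigotimes_h\Pi_hy_h$, and the subtracted tensor is a multiple of $x_j$, which is orthogonal to $\Lambda$.
2. $\beta(x_j,z)=\langle\Lambda,z\rangle$, because every $R_h$ vanishes.
3. $\beta(y,x_j)=0$, because $x_j$ and every $R_h$ are neighbors of $x_j$.
4. $\beta(x_i,z)=0$ for $i\in S\setminus\{j\}$. Since $d\ge2$, every term contains a factor $\langle\xi_h,v_{i,h}\rangle=0$.

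The first identity says that $\beta$, viewed as a tensor in $E^{\otimes2}$, is orthogonal to $K_2$. Together, the four identities show that $\beta(Xt,Xt)$ has the form (10), with $\beta_{ab}=\beta(x_a,x_b)$.

### 4.3 All mixed monomials

We use downward induction on the support size $s$ of a monomial $f$ of degree $M=N+1$. If $s\ge N$, then $f$ is a multiple of a monomial certified in Section 4.1, so it is certified.

Let $2\le s\le N-1$, and assume that all monomials of degree $M$ with larger support are certified. Let $S$ be the support of $f$. For distinct $j,l\in S$, put $f'=f/(t_jt_l)$. The form
$$f'Q_{S,j,l}=f+\sum_{a\notin S}\ \sum_{b\notin\{a,j\}}\beta_{ab}\,f't_at_b\tag{11}$$
is certified. It suffices to choose $j,l$ so that every monomial $f't_at_b$ in this sum is certified.

*Case 1: two variables have exponent at least $2$ in $f$.* Choose them as $t_j$ and $t_l$. Then $f'$ still has support $S$. Since $a\notin S$, each $f't_at_b$ has larger support, and the induction hypothesis applies.

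*Case 2: only one variable $t_j$ has exponent at least $2$.* Its exponent is $M-s+1\ge3$. Choose any $l\in S\setminus\{j\}$. Then $f'$ has support $S\setminus\{l\}$ and is divisible by $t_j^2$. If $b\notin S\setminus\{l\}$, the monomial $f't_at_b$ has support size $s+1$. Otherwise it has support size $s$ and is divisible by $t_j^2t_b^2$ with $b\ne j$, so Case 1 covers it.

There are fewer than $2N$ rounds, and each multiplies the certificate norms by at most $\tau^{O(1)}$. Combining this with Theorem 3.1 gives our identifiability result.

**Theorem 4.1.** *Assume (A1) and (6), and let $M=N+1$. With probability at least $1-\delta$,*
$$\bigcap_{h=0}^MV_h=\operatorname{span}\{x_1^{\otimes M},\dots,x_r^{\otimes M}\},$$
*and every nonzero eigenvalue of $H$ is at least $\tau^{-O(1)}$. Since $\delta$ is arbitrary, the equality holds for Lebesgue-almost all $\omega_1,\dots,\omega_r$.*

### 4.4 A simpler sufficient condition

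Let $0<\epsilon<1$, and suppose that
$$N=\lceil11/\epsilon\rceil,\qquad\min_\nu n_\nu\ge dN,\qquad r\le(1-\epsilon)D.\tag{12}$$

We have $(Nd_\nu)!\ge(N!)^{d_\nu}(d_\nu!)^N$. To see this, note that the words containing each of $d_\nu$ letters exactly $N$ times include all concatenations of $N$ permutations. Also, $D\ge\prod_\nu n_\nu^{d_\nu}/d_\nu!$. Hence (1) gives
$$\dim K_N\le\prod_\nu\frac{(2n_\nu)^{Nd_\nu}}{(Nd_\nu)!}\le\frac{2^{Nd}D^N}{(N!)^d}.$$
Using $N!\ge(N/\mathrm e)^N$, $N>2\mathrm e$ and $4\mathrm e<11$, we find
$$N!\,\dim K_N\le\Big(2D\,(2\mathrm e/N)^{d-1}\Big)^N\le(4\mathrm eD/N)^N<(\epsilon D)^N\le N!\binom{D-r+N}N.$$
Finally, $p\le d\max_\nu n_\nu$ and $D\ge\frac12(\max_\nu n_\nu)(\min_\nu n_\nu)$. Thus $p\le2D/N\le\epsilon D$, and all three inequalities in (6) hold.

**Theorem 4.2.** *Under (A1) and (12), the conclusions of Theorem 4.1 hold.*

## 5 Discussion and insights

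Condition (6) quantifies the benefit of adding views. For $\phi(a,b)=a\otimes b$, with $N$ fixed and $m,n\to\infty$, it allows any limiting ratio
$$r/D<1-(N!)^{-1/N}.$$
For $\phi(a)=a\otimes a$, the corresponding bound is $1-2\,(N!/(2N)!)^{1/N}$. Some values, rounded down, are as follows.

| $N$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $a\otimes b$ | 0.29 | 0.44 | 0.54 | 0.61 | 0.77 | 1 |
| $a\otimes a$ | 0.42 | 0.59 | 0.68 | 0.74 | 0.86 | 1 |

When $N=2$, we may also take $M=2$. All mixed monomials are then square-free, so Section 4.1 and the proof of Theorem 3.1 suffice. The intersection is the one computed in [13]. We therefore obtain a spectral gap for that method on subspaces spanned by up to $0.29\,mn$ smoothed rank-one matrices, for large $m,n$.

The number of views must grow as $\epsilon\to0$. A tensor in $K_M$ lies in every view exactly when its contractions with $U^\perp$ in the first slot vanish. These contractions belong to $K_{M-1}$, so
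$$\dim\bigcap_{h=0}^MV_h\ge\dim K_M-(D-r)\dim K_{M-1}.$$
For $a\otimes b$, equation (1) gives $\dim K_M\ge(mn/M^2)\dim K_{M-1}$. If $M\ge3$, $m,n\ge2$ and $r\ge(1-M^{-2})mn+1$, the intersection thus has dimension at least $\dim K_{M-1}>r$. For large $m,n$, the number of views needed is therefore between orders $\epsilon^{-1/2}$ and $\epsilon^{-1}$.

## 6 Algorithmic framework

The input consists of $r$, $N$ and an approximation $\widehat T$ of $T$. If the columns of $\widehat T$ are not in $E$, we first project them onto $E$, which cannot increase the error. The algorithm has three steps.

**Step 1.** Compute the span $\widehat U$ of the top $r$ left singular vectors of $\widehat T$.

**Step 2.** Form $\widehat H$ from (4), with $\widehat U$ in place of $U$. Let the columns of $\widehat W$ be orthonormal eigenvectors for its $r$ smallest eigenvalues.

**Step 3.** Draw independent standard Gaussian vectors $\theta,\theta'\in E$. Let $\widehat W_\theta$ be obtained by contracting the first slot of each column of $\widehat W$ with $\theta$. Compute the eigenvectors $z_1,\dots,z_r$ of $\widehat W_{\theta'}^+\widehat W_\theta$. Reshape $\widehat Wz_i$ into a $D\times D^{M-1}$ matrix, and let $\hat x_i$ be its top left singular vector. Output $\widehat X=[\hat x_1,\dots,\hat x_r]$ and $\widehat C^T=\widehat X^+\widehat T$.

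Step 3 is the classical simultaneous diagonalization method. As in [9], [10], we count singular value and eigenvalue decompositions as polynomial-time operations. The total cost is $D^{O(N)}\operatorname{poly}(q)$.

We now track the error $\zeta=\|\widehat T-T\|_F$ on the event of Theorem 4.1. Call a quantity *small* if it is at most $\zeta(\kappa\tau)^{O(1)}$. Assume that $\zeta$ is below a sufficiently large negative power of $\kappa\tau$. We use the standard perturbation bounds for singular subspaces, eigenspaces and full-rank pseudoinverses [22].

By (3) and (A2), $\sigma_r(T)\ge\kappa^{-1}\tau^{-O(1)}$. Wedin's theorem shows that $\|P_{\widehat U}-P_U\|$ is small, and hence so is $\|\widehat H-H\|$. By Theorem 4.1 and the Davis–Kahan theorem, $\|\widehat W-W\|$ is small for some orthonormal basis $W$ of $Y$.

Let $X_s=[x_1^{\otimes s},\dots,x_r^{\otimes s}]$. The rows $\lambda_i^{\otimes s}$ form a left inverse of $X_s$. Thus $W=X_MR$, with $\|R\|,\|R^{-1}\|\le\tau^{O(1)}$, and
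$$W_\theta=X_{M-1}\operatorname{diag}(\langle\theta,x_i\rangle)R,\qquad W_{\theta'}^+W_\theta=R^{-1}\operatorname{diag}(\mu_i)R,\qquad\mu_i=\frac{\langle\theta,x_i\rangle}{\langle\theta',x_i\rangle}.$$

Apply Property 1 to $\|\theta\|^2$, $\|\theta'\|^2$, the linear forms $\langle\theta',x_i\rangle$, and the quadratic forms
$$\langle\theta,x_i\rangle\langle\theta',x_j\rangle-\langle\theta,x_j\rangle\langle\theta',x_i\rangle,\qquad i\ne j.$$
The coefficient norm of the last form is $\|x_ix_j^T-x_jx_i^T\|_F$, which is at least $\tau^{-O(1)}$ by (3). With probability at least $1-\delta$, it follows that $\|W_\theta\|,\|W_{\theta'}^+\|\le\tau^{O(1)}$ and that
$$\Gamma:=\min_{i\ne j}|\mu_i-\mu_j|\ge\tau^{-O(1)}.$$

Consequently, $\widehat W_{\theta'}^+\widehat W_\theta=R^{-1}(\operatorname{diag}(\mu_i)+B)R$ with $\|B\|$ small. The Gershgorin discs of $\operatorname{diag}(\mu_i)+B$ are disjoint. Each therefore contains exactly one eigenvalue, which is real because the matrix is real. The eigenvalue equation shows that the unit eigenvector for the $i$-th disc has norm at most $2\|B\|/\Gamma$ outside coordinate $i$.

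Up to scaling and reordering, $\widehat Wz_i$ is therefore within a small distance of $x_i^{\otimes M}$. Wedin's theorem places $\hat x_i$ within a small distance of $\pm x_i/\|x_i\|$. The matrix of these normalized vectors has least singular value at least $\tau^{-O(1)}$, so the final least-squares step also has small error. Together with Theorem 4.2, this proves our main result.

**Theorem 6.1.** *Fix $d\ge2$ and $0<\epsilon<1$. There is a constant $\gamma=\gamma(d,\epsilon)$ with the following property. Under (A1) and (12), with probability at least $1-\delta$ over the perturbations, the following holds for every $C$ satisfying (A2), every $\eta\in(0,1]$, and every input with*
$$\|\widehat T-T\|_F\le\eta\Big(\frac{\rho\delta}{p\kappa}\Big)^\gamma.$$
*The algorithm runs in time $D^{O(1/\epsilon)}\operatorname{poly}(q)$. With probability at least $1-\delta$ over $\theta,\theta'$, its output satisfies, after reordering,*
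$$\|\hat x_i\hat c_i^T-x_ic_i^T\|_F\le\eta,\qquad\min_\pm\big\|\hat x_i\pm x_i/\|x_i\|\big\|\le\eta\qquad(i\in[r]).$$

For exact data, the algorithm succeeds with probability one for almost all $\omega_1,\dots,\omega_r$ and every $C$ of full column rank. This requires only (6), and $N$ may grow with the dimensions.

## 7 Learning applications

Throughout this section, $\epsilon$ is fixed and the dimensions are at least $2\lceil11/\epsilon\rceil$.

### 7.1 Three-view mixtures

A hidden label equals $i\in[r]$ with probability $w_i\ge1/\kappa$. Given the label, three observations $y_1,y_2,y_3$ are independent, with means $a_i\in\mathbb R^m$, $b_i\in\mathbb R^n$ and $c_i\in\mathbb R^q$. Their conditional covariance matrices have trace at most $\kappa$. Assume (A1) for $(a_i,b_i)$ and (A2) for $C$.

The third moment is
$$\mathbb E[(y_1\otimes y_2)y_3^T]=\sum_iw_ix_ic_i^T,\qquad x_i=a_i\otimes b_i.$$
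By Chebyshev's inequality, this moment and the lower cross-moments can be estimated to error $\zeta$ from $(\kappa\tau/\zeta)^{O(1)}$ samples. Theorem 6.1, with $\kappa^2$ in place of $\kappa$, recovers the terms $w_ix_ic_i^T$ and the directions of the $x_i$.

The lower moments determine the scales. Expanding $\mathbb E[y_1\otimes y_2]=\sum_iw_ix_i$ in the recovered directions gives $w_ix_i$, and hence $c_i$. Expanding $\mathbb Ey_3=\sum_iw_ic_i$ then gives $w_i$. Finally, $\mathbb E[y_1y_3^T]=\sum_iw_ia_ic_i^T$ gives $a_i$, and $b_i$ is obtained in the same way. By (3) and (A2), each step amplifies errors by at most $(\kappa\tau)^{O(1)}$.

**Corollary 7.1.** *If $r\le(1-\epsilon)mn$, all weights and means can be learned to error $\eta$, with probability at least $1-3\delta$, using time and sample size polynomial in $m,n,q,\kappa,1/\rho,1/\delta$ and $1/\eta$.*

The usual spectral method [2] needs all three views to have dimension at least $r$. Here two of them need dimension only $(1+O(\epsilon))\sqrt r$.

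### 7.2 Overcomplete independent component analysis

Let $y=\sum_{i=1}^rs_ia_i+\chi\in\mathbb R^n$, with the $a_i$ as in (A1). The sources $s_i$ are independent and centered, satisfy $\mathbb Es_i^8\le\kappa$, and have fourth cumulants $k_i$ with $|k_i|\ge1/\kappa$. The noise $\chi$ is an independent centered Gaussian vector whose unknown covariance has norm at most $\kappa$.

The fourth cumulant of $y$ unfolds to $\sum_ik_ix_ix_i^T$, where $x_i=a_i\otimes a_i$. This is (2) with $C=X\operatorname{diag}(k_i)$. By (3), assumption (A2) holds with $(\kappa\tau)^{O(1)}$ in place of $\kappa$. Since $\mathbb E\|y\|^8\le(\kappa\tau)^{O(1)}$, polynomially many samples estimate the cumulant to the accuracy required by Theorem 6.1. The top singular vector of each reshaped $\hat x_i$ then gives the direction of $a_i$.

**Corollary 7.2.** *If $r\le(1-\epsilon)n(n+1)/2$, all directions $\pm a_i/\|a_i\|$ can be learned to error $\eta$, with probability at least $1-3\delta$, using time and sample size polynomial in $n,\kappa,1/\rho,1/\delta$ and $1/\eta$.*

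In this application, $n(n+1)/2$ is the limit for methods that use only the range of the unfolded cumulant. It is not an identifiability limit for ICA itself. Taking $\phi(a)=a^{\otimes\ell}$ similarly decomposes smoothed symmetric tensors of order $2\ell$ up to rank $(1-\epsilon)\binom{n+\ell-1}{\ell}$, for fixed $\ell\ge2$ and $n\ge\ell\lceil11/\epsilon\rceil$.

## 8 Conclusion

We showed that intersecting a constant number of lifted views decomposes tall tensors stably, in polynomial time, up to any fixed fraction of their uniqueness threshold. The result gives polynomial learning guarantees for three-view mixtures and overcomplete ICA.

The guarantees are theoretical: the exponent $\gamma$ obtained from our proof grows at least exponentially in $1/\epsilon$. We do not reach the exact rank $(m-1)(n-1)$ in polynomial time, and we do not prove the Hilbert function conjecture of [16].

## Appendix: Proofs of Properties 1 and 2

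**Property 1.** Write the random argument as $\bar\omega+\sigma g$, where $g$ is standard Gaussian, $\sigma\in\{\rho,1\}$, and the entries of $\bar\omega$ have absolute value at most $1$. The space of polynomials under consideration has dimension $\tau^{O(1)}$.

In the monomial basis, the substitution $f\mapsto f(\bar\omega+\sigma\,\cdot)$ and its inverse have entries bounded by $\tau^{O(1)}$. The changes of basis between monomials and orthonormal Hermite polynomials have entries $O(1)$. Therefore
$$\tau^{-O(1)}\|f\|_c\le(\mathbb Ef(\omega)^2)^{1/2}\le\tau^{O(1)}\|f\|_c.$$

Markov's inequality gives the upper bound in Property 1. The lower bound follows from the Carbery–Wright inequality [23]. It states that a nonzero polynomial $f$ of degree at most $s$ in Gaussian variables satisfies
$$\Pr\big[|f|\le z(\mathbb Ef^2)^{1/2}\big]\le C_0\,s\,z^{1/s}\qquad(z>0),$$
where $C_0$ is an absolute constant. ∎

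**Property 2.** Choose a unit vector $\Lambda\in E$ orthogonal to the given subspace. The distance is at least $|\langle\Lambda,\phi(\omega)\rangle|$. Each coefficient of this polynomial is an entry of $\Lambda$ multiplied by the size of its orbit under index permutations. Its coefficient norm is therefore at least $\|\Lambda\|=1$, and Property 1 applies. For $u_\nu$, use the linear form given by a unit normal to the subspace. ∎
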